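# A Short Convergence Proof for Generalized SignSGD under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized SignSGD is an Adam-type algorithm that divides the momentum by the root of a moving average of its own square. Its convergence under coordinate-wise relaxed smoothness is the principal theorem of the dissertation of Zhuang (2023). The known proof controls each coordinate of each update, which takes nine auxiliary lemmas, an induction along the trajectory, and a separate argument for $\beta_2=0$. We replace this by a deterministic telescoping inequality: summed over time, the updates correlate with the momentum at least two thirds as well as exact signs do. One short, self-contained argument then covers every $\beta_2\in[0,1)$. It also proves more. Gradients need not be bounded on the initial sublevel set, the condition $\sqrt{\beta_2}<\beta_1$ is dropped, the guarantee holds for the average gradient norm, and the logarithm no longer contains the dimension or the horizon.

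## 1 Introduction

The relaxed smoothness condition of Zhang et al. (2020b) lets the curvature of an objective grow with its gradient. Crawshaw et al. (2022) introduced a coordinate-wise form of it, under which they proved a high-probability $T^{-1/4}$ rate for generalized SignSGD. This result is their Theorem 1 and Theorem 4.4 of Zhuang (2023), and it is the subject of this paper.

The algorithm moves along $-\boldsymbol m_t/\sqrt{\boldsymbol v_t}$. When $\beta_2=0$ this is a sign vector, and the usual analysis of normalized momentum applies. When $\beta_2>0$, a large momentum from the past can inflate $\boldsymbol v_t$ and make the present step tiny. The original proof shows that this happens only in coordinates whose gradient is already small. To do so, it compares momenta over a window of recent iterations and bounds all older gradients by a supremum over a sublevel set. An induction then keeps the iterates in that set.

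We do not exclude tiny steps. A momentum that inflates later denominators makes a large contribution to $\sum_t\langle\boldsymbol m_t,\boldsymbol m_t/\sqrt{\boldsymbol v_t}\rangle$ when it occurs, and this contribution pays for the steps it slows down. Since the descent argument needs only the sum, the window, the supremum and the induction all disappear.

**Structure of the paper.** Section 2 gives the assumptions on the objective. Section 3 presents the algorithm, the original theorem and our strengthening of it, and discusses earlier work. Section 4 contains the proofs, and Section 5 concludes.

**Notations.** Vectors are bold, $[d]=\{1,\dots,d\}$, and $\partial_j$ is the $j$-th partial derivative. Squares, roots, signs and quotients of vectors are taken entry by entry, with $0/0=0$. We write $\mathbb E_t$ for expectation given everything before the $t$-th stochastic gradient is drawn. Constants hidden by $\mathcal O$ are absolute.

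## 2 The Relaxed Smoothness Setting

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable and $F\ge F^*>-\infty$.

**Assumption 2.** There are nonnegative vectors $\boldsymbol L_0\neq\boldsymbol 0$ and $\boldsymbol L_1$ such that, whenever $\|\boldsymbol L_1\|_\infty\|\boldsymbol y-\boldsymbol x\|_2\le1$ and $j\in[d]$,
$$
|\partial_jF(\boldsymbol y)-\partial_jF(\boldsymbol x)|\le\Big(\frac{L_{0,j}}{\sqrt d}+L_{1,j}|\partial_jF(\boldsymbol x)|\Big)\|\boldsymbol y-\boldsymbol x\|_2 .
$$

We abbreviate $L=\|\boldsymbol L_0\|_1$ and $K=\sqrt d\,\|\boldsymbol L_1\|_\infty$. Assumption 2 enters only through the following standard consequences.

**Lemma 1.** If $\|\boldsymbol y-\boldsymbol x\|_\infty\le a$ and $Ka\le1$, then
$$
\|\nabla F(\boldsymbol y)-\nabla F(\boldsymbol x)\|_1\le a\big(L+K\|\nabla F(\boldsymbol x)\|_1\big),\tag{1}
$$
$$
F(\boldsymbol y)-F(\boldsymbol x)\le\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac{a^2}{2}\big(L+K\|\nabla F(\boldsymbol x)\|_1\big).\tag{2}
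$$

*Proof of Lemma 1.* We have $\|\boldsymbol y-\boldsymbol x\|_2\le\sqrt d\,a$, so Assumption 2 applies, and summing it over $j$ gives (1). For $\theta\in[0,1]$, (1) with radius $\theta a$ gives
$$
\langle\nabla F(\boldsymbol x+\theta(\boldsymbol y-\boldsymbol x))-\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle\le\theta a^2\big(L+K\|\nabla F(\boldsymbol x)\|_1\big).
$$
Integrating over $\theta$ gives (2). ∎

## 3 Generalized SignSGD and its Guarantee

**Algorithm 1** (Generalized SignSGD; Crawshaw et al., 2022). Given $\boldsymbol x_1$, $\eta>0$ and $\beta_1,\beta_2\in[0,1)$, set $\boldsymbol m_0=\boldsymbol v_0=\boldsymbol 0$. For $t=1,\dots,T$, draw a stochastic gradient $\boldsymbol g_t$ at $\boldsymbol x_t$ and set
$$
\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\qquad
\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\boldsymbol m_t^2,\qquad
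\boldsymbol x_{t+1}=\boldsymbol x_t-\eta\frac{\boldsymbol m_t}{\sqrt{\boldsymbol v_t}}.
$$

**Assumption 3.** There are $\sigma_1,\dots,\sigma_d>0$ such that, for all $t$ and $j$, almost surely $\mathbb E_t[\boldsymbol g_t]=\nabla F(\boldsymbol x_t)$ and $|g_{t,j}-\partial_jF(\boldsymbol x_t)|\le\sigma_j$. We put $\sigma=\sum_j\sigma_j$.

Let $\Delta>0$ be an upper bound on $F(\boldsymbol x_1)-F^*$, and let $\delta\in(0,1)$. We keep the original tuning,
$$
\alpha=\min\Big(\frac{\sqrt{L\Delta}}{\sigma\sqrt T},1\Big),\qquad\beta_1=1-\alpha,\qquad\eta=\sqrt{\frac{\Delta\alpha}{LT}},\tag{3}
$$
and express the rates through
$$
r_1=\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4},\qquad r_2=\Big(\frac{L\Delta}{T}\Big)^{1/2},\qquad r=\max(r_1,r_2).
$$
In this notation, the theorem to be proved reads as follows.

**Theorem 2** (Crawshaw et al., 2022; Zhuang, 2023, Theorem 4.4). Suppose that Assumptions 1–3 and (3) hold, and that each $M_j=\sup\{|\partial_jF(\boldsymbol x)|:F(\boldsymbol x)\le F(\boldsymbol x_1)\}$ is finite. Suppose also that $\rho=1-\sqrt{\beta_2}/\beta_1>0$ and
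$$
T\ge\max\Big(\frac{100K^2\Delta}{(1-\beta_2)\rho^2L},\ \frac{10^4K^4\Delta\sigma^2}{(1-\beta_2)^2\rho^4L^3}\Big).\tag{4}
$$
Put $\ell=\log(dT/\delta)$. With probability at least $1-\delta$,
$$
\min_{t\in[T]}\|\nabla F(\boldsymbol x_t)\|_1=\mathcal O\bigg(\frac{\sqrt\ell\,r_1}{\rho\sqrt{1-\beta_2}}+\frac{\ell\,r_2}{\rho}+\frac{\|\boldsymbol M\|_1+\sigma}{\rho}\exp\Big(-\frac{\sqrt{1-\beta_2}\,L}{Kr_1}\Big)+\frac{\|\nabla F(\boldsymbol x_1)\|_1}{T}\bigg).
$$
If $\beta_2=0$, the right side can be replaced by
$$
\mathcal O\bigg(\sqrt\ell\,r_1+\ell\,r_2+\frac{\|\nabla F(\boldsymbol x_1)\|_1}{\sqrt T}\Big(\frac1{\sqrt T}+\frac{\sigma}{\sqrt{L\Delta}}\Big)+\frac\sigma T\bigg).
$$

As in the original proof, the case $\beta_1=0$ is read as $\beta_2=0$, with $\rho=1$. We obtain Theorem 2 from a stronger statement.

**Theorem 3.** Suppose that Assumptions 1–3 and (3) hold. Let $\beta_2\in[0,1)$ be arbitrary, and let
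$$
T\ge\max\Big(\frac{100K^2\Delta}{(1-\beta_2)^2L},\ \frac{10^4K^4\Delta\sigma^2}{(1-\beta_2)^4L^3}\Big).\tag{5}
$$
With probability at least $1-\delta$,
$$
\frac1T\sum_{t=1}^T\|\nabla F(\boldsymbol x_t)\|_1\le\bigg(\frac{19}{1-\beta_2}+6\sqrt{\frac{\log(2/\delta)}{1-\beta_2}}\bigg)\,r .
$$

Several ingredients of the proof come from earlier work. The recursion for the momentum error is that of Cutkosky and Mehta (2020). Combining it with a descent inequality and absorbing the terms that contain $\boldsymbol L_1$ is how Crawshaw et al. (2022) treat $\beta_2=0$, building on Zhang et al. (2020a). Bounding a gradient by the function gap through a trial step is also standard; see, for example, Gaash et al. (2025).

The step that handles $\beta_2>0$ is Lemma 4. It descends from the square-root telescoping of Auer et al. (2002). Its closest relatives are in the analyses of Adam by Wang et al. (2023) and of RMSProp by Li et al. (2024), which bound the expected sum of surrogate denominators and then apply the Cauchy–Schwarz inequality. Our observation is that Algorithm 1 builds its numerator and denominator from the same sequence. The device therefore works on every sample path, with no surrogate and no error term, and it reduces the general case to the sign case.

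Among later works on relaxed smoothness, Kornilov et al. (2025) and Yu et al. (2026) study sign updates under heavy-tailed noise, where no moving denominator is present. Peng et al. (2025) give a short sign-based analysis of Adam, but their rates take as a hypothesis a positive lower bound on the normalized update magnitudes, either pointwise or in expectation. For Algorithm 1, obtaining such a bound is the hard part of the original proof, and Lemma 4 makes it unnecessary. We know of no proof of Theorem 2 for $\beta_2>0$ other than the original one.

## 4 Convergence Analysis of Generalized SignSGD

The following notations are used throughout this section:
$$
\gamma=\frac1{\sqrt{1-\beta_2}}\ge1,\qquad h=\frac\eta\alpha\ge\eta,\qquad\boldsymbol u_t=\frac{\boldsymbol m_t}{\sqrt{\boldsymbol v_t}},\qquad G_t=\|\nabla F(\boldsymbol x_t)\|_1,
$$
$$
\boldsymbol\epsilon_t=\boldsymbol m_t-\nabla F(\boldsymbol x_t),\qquad\boldsymbol n_t=\alpha\sum_{\tau=1}^t\beta_1^{t-\tau}\big(\boldsymbol g_\tau-\nabla F(\boldsymbol x_\tau)\big).
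$$
We denote by $G$, $D$ and $N$ the averages over $t\in[T]$ of $G_t$, $\|\boldsymbol\epsilon_t\|_1$ and $\|\boldsymbol n_t\|_1$, respectively.

The first lemma is all we need to know about $\boldsymbol v_t$. It holds for an arbitrary sequence $\boldsymbol m_1,\dots,\boldsymbol m_T$.

**Lemma 4.** We have $\|\boldsymbol u_t\|_\infty\le\gamma$ for every $t$, and
$$
\sum_{t=1}^T\|\boldsymbol m_t\|_1\le\frac32\sum_{t=1}^T\langle\boldsymbol m_t,\boldsymbol u_t\rangle .
$$

*Proof of Lemma 4.* Fix a coordinate, drop its index, and put $s_t=\sqrt{v_t}$. From $s_t^2\ge(1-\beta_2)m_t^2$ we get $|u_t|\le\gamma$, and also $m_t=s_tu_t$ even when $s_t=0$. Since $s_t\ge\sqrt{\beta_2}\,s_{t-1}$, for $s_t>0$ we have
$$
(1-\beta_2)\,m_tu_t=s_t-\frac{\beta_2s_{t-1}^2}{s_t}\ge s_t-\sqrt{\beta_2}\,s_{t-1}.
$$
For $s_t=0$, the two outer expressions vanish. Summing over $t$ and using $s_0=0$ gives
$$
(1-\beta_2)\sum_tm_tu_t\ge\big(1-\sqrt{\beta_2}\big)\sum_ts_t,\qquad\text{hence}\qquad\sum_ts_t\le2\sum_tm_tu_t .
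$$
Finally, $|m_t|=s_t|u_t|\le\frac12s_t(1+u_t^2)=\frac12(s_t+m_tu_t)$. Summing this over $t$ and over the coordinates proves the claim. ∎

The second lemma is the only probabilistic step. Because only the average of the noise matters, Jensen's inequality can replace a union bound.

**Lemma 5.** Under Assumption 3, with probability at least $1-\delta$, we have $N\le\sigma\sqrt{2\alpha\log(2/\delta)}$.

*Proof of Lemma 5.* If $X$ has mean zero and $|X|\le c$, convexity gives $\mathbb Ee^{\lambda X}\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}$ for all real $\lambda$ (Hoeffding, 1963). Apply this conditionally to the summands of $n_{t,j}/\sigma_j$, from last to first. As $\alpha^2\sum_{k\ge0}\beta_1^{2k}\le\alpha$, we get $\mathbb Ee^{\pm\lambda n_{t,j}/\sigma_j}\le e^{\lambda^2\alpha/2}$, and so
$$
\mathbb E\,e^{\lambda|n_{t,j}|/\sigma_j}\le2e^{\lambda^2\alpha/2}.
$$
Now $N/\sigma$ is a convex combination of the variables $|n_{t,j}|/\sigma_j$, with weights $\sigma_j/(T\sigma)$. Jensen's inequality thus gives $\mathbb Ee^{\lambda N/\sigma}\le2e^{\lambda^2\alpha/2}$. By Markov's inequality with $\lambda=z/\alpha$, we have $\mathbb P[N>\sigma z]\le2e^{-z^2/(2\alpha)}$ for $z>0$. Take $z=\sqrt{2\alpha\log(2/\delta)}$. ∎

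*Proof of Theorem 3.* The tuning (3) gives $r=\sqrt{L\Delta/(\alpha T)}$. The two conditions in (5) say that $\gamma^2Kr_2/L\le1/10$ and $\gamma^2Kr_1/L\le1/10$. Therefore
$$
\frac{\Delta}{\eta T}=hL=r,\qquad\sigma\sqrt\alpha\le r,\qquad\gamma^2Kh\le\frac1{10}.\tag{6}
$$
By Lemma 4, $\|\boldsymbol x_{t+1}-\boldsymbol x_t\|_\infty\le\gamma\eta$. By (6), Lemma 1 applies both with $a=\gamma\eta$ and with $a=h$. The curvature terms along the trajectory will be bounded by
$$
H:=\gamma^2h(L+KG)\le\gamma^2r+\frac G{10}.\tag{7}
$$

**Descent.** Substituting $\nabla F(\boldsymbol x_t)=\boldsymbol m_t-\boldsymbol\epsilon_t$ in the inner product of (2),
$$
F(\boldsymbol x_{t+1})-F(\boldsymbol x_t)\le-\eta\langle\boldsymbol m_t,\boldsymbol u_t\rangle+\eta\gamma\|\boldsymbol\epsilon_t\|_1+\frac{\gamma^2\eta^2}2(L+KG_t).
$$
Summing over $t$ and dividing by $\eta T$ gives $\frac1T\sum_t\langle\boldsymbol m_t,\boldsymbol u_t\rangle\le r+\gamma D+H/2$. Since $G_t\le\|\boldsymbol\epsilon_t\|_1+\|\boldsymbol m_t\|_1$, Lemma 4 yields
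$$
G\le D+\frac32\Big(r+\gamma D+\frac H2\Big)\le\frac32r+\frac52\gamma D+\frac34H.\tag{8}
$$

**Momentum error.** We have $\boldsymbol\epsilon_1-\boldsymbol n_1=-\beta_1\nabla F(\boldsymbol x_1)$ and
$$
\boldsymbol\epsilon_{t+1}-\boldsymbol n_{t+1}=\beta_1\big(\boldsymbol\epsilon_t-\boldsymbol n_t+\nabla F(\boldsymbol x_t)-\nabla F(\boldsymbol x_{t+1})\big).
$$
Unrolling this and applying (1) to consecutive iterates,
$$
\|\boldsymbol\epsilon_t\|_1\le\|\boldsymbol n_t\|_1+\beta_1^tG_1+\gamma\eta\sum_{\tau=1}^{t-1}\beta_1^{t-\tau}(L+KG_\tau).\tag{9}
$$
To bound $G_1$, apply (2) to $\boldsymbol x_1$ and the trial point $\boldsymbol x_1-h\,\mathrm{sign}(\nabla F(\boldsymbol x_1))$. As $Kh\le1$,
$$
-\Delta\le-hG_1+\frac{h^2}2(L+KG_1)\le-\frac h2G_1+\frac{h^2L}2 .
$$
Hence $G_1\le2\Delta/h+hL=(2\alpha T+1)r$. Because $\frac1T\sum_{t=1}^T\beta_1^t\le\min\big(1,\frac1{\alpha T}\big)$, the average of $\beta_1^tG_1$ is at most $3r$. Averaging (9) over $t$ and using $\sum_{k\ge1}\beta_1^k\le1/\alpha$, we obtain $D\le N+3r+\gamma h(L+KG)$, that is,
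$$
\gamma D\le\gamma N+3\gamma r+H.\tag{10}
$$

**Combining the bounds.** Insert (10) into (8), and then use (7) and $\gamma\ge1$:
$$
G\le9\gamma r+\frac52\gamma N+\frac{13}4H\le\frac{49}4\gamma^2r+\frac52\gamma N+\frac13G .
$$
Thus, on every sample path,
$$
G\le19\gamma^2r+4\gamma N .
$$
By Lemma 5 and (6), $N\le r\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$. Since $4\sqrt2\le6$, the theorem follows. ∎

*Proof of Theorem 2.* For $T=1$ there is nothing to prove, because both bounds contain the term $\|\nabla F(\boldsymbol x_1)\|_1/T$. Let $T\ge2$, so that $\ell\ge\log(2/\delta)\ge\log2$. We have
$$
\rho\le1-\sqrt{\beta_2}\le1-\beta_2 .
$$
Hence (4) implies (5), and $\gamma\le\gamma^2\le1/\rho$. By Theorem 3, with probability at least $1-\delta$,
$$
\min_{t\in[T]}G_t\le\frac{19+6\sqrt\ell}{\rho}\,(r_1+r_2)=\mathcal O\Big(\frac{\sqrt\ell\,r_1}{\rho}+\frac{\ell\,r_2}{\rho}\Big).
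$$
This is dominated by the first two terms of the general bound. If $\beta_2=0$, then $\rho=1$, and these are exactly the first two terms of the refined bound. The remaining terms of both bounds are nonnegative. ∎

## 5 Conclusion

Generalized SignSGD converges for the same reasons as SignSGD with momentum: its steps are bounded, and in total they are aligned with the momentum. Both facts hold for arbitrary input sequences, so neither the noise nor the relaxed smoothness is involved in proving them. This gives a single proof of both parts of the original theorem. It also shows that the sublevel-set constants $M_j$ and the coupling between $\beta_1$ and $\beta_2$ are unnecessary.

**Limitations.** As in the original result, the tuning requires $L$, $\Delta$, $\sigma$ and $T$, and the bound worsens as $\beta_2\to1$. We do not claim that our dependence on $\beta_2$ is optimal. Lemma 4 relies on $\boldsymbol v_t$ averaging $\boldsymbol m_t^2$, so it does not apply as stated to Adam, which averages $\boldsymbol g_t^2$. The results of the dissertation on adaptation to noise and to gradient scales are independent of this theorem and are not treated here.
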